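# Critical batch sizes for trust region methods with adaptive norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohler, Adolphs and Lucchi proposed to shape the trust region of a stochastic Newton method with the RMSProp matrix, and stated that this requires no more gradient accuracy than a sphere. We determine the accuracy that it does require. We assume exact function values, bounded Lipschitz gradients, independent batches, and steps at least as good as the preconditioned Cauchy point.

For the full matrix we find an obstruction that applies to every problem. Consider a non-stationary point where the batch size is at least 25 times the kurtosis of the gradient noise. If the effective dimension of the batch noise at the damping level $\lambda$ exceeds a constant depending only on the algorithm's parameters, then a run started there with a small radius stalls with high probability, however small the noise is relative to the gradient. We locate the transition exactly in the limit of long memory and large batches, and give a trapping criterion for the diagonal variant.

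In the worst case over all dimensions, both variants need batches of size $\Theta(\sigma^2/\epsilon^2+\sigma^2/\lambda)$ to reach gradient norm $\epsilon$ under noise variance $\sigma^2$. In particular, the original convergence theorem fails as stated when $\lambda$ is small compared with $\epsilon^2$.

## 1 Introduction

We study problems of the form

$$\min_{w\in\mathbb R^d}\ \big[\mathcal L(w):=\mathbb E_x f(w,x)\big],\tag{1}$$

where gradients are estimated from mini-batches. Finite sums sampled with replacement are a special case. The goal is a point with $\|\nabla\mathcal L(w)\|<\epsilon$.

Trust region (TR) methods with spherical constraints tolerate gradient errors that are a fixed fraction of $\epsilon$ [16]. If one sample has variance $\sigma^2$, this calls for batches of order $\sigma^2/\epsilon^2$. Kohler, Adolphs and Lucchi [10] replace the sphere by the ellipsoid of the RMSProp matrix

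$$A_t=(1-\beta)\sum_{j=0}^t\beta^jg_{t-j}g_{t-j}^\top+\lambda I,\tag{2}$$

or of its diagonal. Here $g_t$ is the batch gradient and $\lambda$ is a damping constant, typically $10^{-8}$.

Their Theorem 1 asserts the spherical convergence rate under the spherical accuracy requirement. A lemma in their appendix, however, asks for gradient errors of order $\lambda\epsilon$. The two requirements correspond to batches of order $\sigma^2/\epsilon^2$ and $\sigma^2/(\lambda\epsilon)^2$. We show that neither is the right one. The reason is the following observation.

*The RMSProp norm rescales the true gradient, and every noise direction above the damping level, to the same length. The model then expects the same decrease from each of these directions, but only one of them delivers it.*

The ratio of actual to predicted decrease is therefore roughly the reciprocal of the number of such directions. A larger batch does not help until it pushes the noise below the damping. Under Assumptions 1 and 2 below, we make three contributions.

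- We prove a dimension-free lower bound that holds on every problem. For the full matrix, every non-stationary point with enough noise directions above the damping traps runs that start with a small radius, provided the batch size is at least 25 times the noise kurtosis (Theorem 1). Theorem 3 treats the diagonal variant.
- For the full matrix we compute the law of the ratio in the limit of long memory and large batches. This gives the exact critical batch size. It also gives the critical number of noise directions, which is within one of $1/\eta$ for acceptance threshold $\eta$ (Theorem 2).
- We show that the worst-case batch size is of order $\sigma^2/\epsilon^2+\sigma^2/\lambda$ for both variants and every initial radius (Theorems 4 and 5). The lower bound is a counterexample to Theorem 1 of [10] as stated (Corollary 1).

## 2 Related work

**Trust region methods with inexact gradients.** Convergence under uniformly equivalent norms is classical [7], and Carter [4] gave a sufficient condition on the relative gradient error measured in the scaled norm. For random models, convergence and complexity follow when the model is accurate with probability above one half [2, 5, 8]. Our upper bound uses the counting argument of these works. Huang and Zhang [9] proved a converse for probabilistic direct search, and we borrow the idea of dominating the step lengths by a convergent random series. In these analyses the norm is not built from the noise. To our knowledge, no lower bound on the batch size was known for the method of [10] beyond what spheres already require.

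**Adaptive gradient methods.** The matrix (2) estimates an uncentered second moment. Its reading as variance adaptation is developed in [1, 11], and [11] shows that such matrices can distort the gradient field. The affine invariance of the version without a square root is emphasized in [12]. The counterexample of Reddi et al. [13] to Adam relies on rare large gradients, and on a fixed problem it is mitigated by long memory [17]. The obstruction found here occurs with symmetric bounded noise and persists as $\beta\to1$.

**Random matrices.** Theorem 1 needs to compare one quadratic form of an inverse random matrix with its trace, in a regime where the matrix does not concentrate. We adapt the barrier method of Batson, Spielman and Srivastava [3], which Srivastava and Vershynin [15] brought to sample covariance matrices.

## 3 A local view on the ratio test

### 3.1 The stochastic ellipsoidal TR framework

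Write $c_j=(1-\beta)\beta^j$ and $\|v\|_A=(v^\top Av)^{1/2}$. We allow an exponent $p\in[0,1]$ on the matrix. The method of [10] has $p=1$, the geometry of first-order RMSProp has $p=1/2$, and the sphere has $p=0$.

> **Algorithm 1.** Input: $w_0$; $\Delta_0,\lambda>0$; $\gamma>1$; $\beta,\eta\in(0,1)$; batch size $b$. For $t=0,1,\dots$:
>
> 1. Let $g_t$ be the mean gradient at $w_t$ of $b$ fresh independent samples, and let $V_t=\sum_{j=0}^tc_jg_{t-j}g_{t-j}^\top$.
> 2. Set $A_t=(V_t+\lambda I)^p$ (full variant) or $A_t=(\operatorname{diag}V_t+\lambda I)^p$ (diagonal variant).
> 3. Choose a symmetric $B_t$ and a step with $\|s_t\|_{A_t}\le\Delta_t$. Set
> $$\mathrm{pred}_t=-g_t^\top s_t-\tfrac12s_t^\top B_ts_t,\qquad \mathrm{ared}_t=\mathcal L(w_t)-\mathcal L(w_t+s_t).$$
> 4. If $\mathrm{ared}_t\ge\eta\,\mathrm{pred}_t>0$, the iteration is *successful*: set $w_{t+1}=w_t+s_t$ and $\Delta_{t+1}=\gamma\Delta_t$. Otherwise set $w_{t+1}=w_t$ and $\Delta_{t+1}=\Delta_t/\gamma$.

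The algorithm in [10] also resets $g_t$ to zero when its norm is below the tolerance, in order to search for negative curvature. We study first-order stationarity and omit this step. It is never triggered in Corollary 1.

**Assumption 1 (Smoothness).** Every $\nabla f(\cdot,x)$ is $L$-Lipschitz with norm at most $G$. The objective is bounded below, and $\|B_t\|\le L$.

**Assumption 2 (Model decrease).** The step $s_t$ decreases the model at least as much as every feasible nonnegative multiple of $-A_t^{-1}g_t$.

Exact minimization satisfies Assumption 2. So does the preconditioned Steihaug–Toint solver used in [10].

### 3.2 Acceptance probabilities and traps

Fix a point $w$ with $\mu:=\nabla\mathcal L(w)\ne0$. Let $u_0,u_1,\dots$ be independent batch gradients at $w$, where the index denotes age. Form $A$ from $V=\sum_{j\ge0}c_ju_ju_j^\top$ as in step 2, and put

$$\rho=\frac{\mu^\top A^{-1}u_0}{u_0^\top A^{-1}u_0},\qquad Q=(\mu-\eta u_0)^\top A^{-1}u_0,\qquad \pi(w)=\mathbb P(Q\ge0).\tag{3}$$

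The variable $\rho$ is the ratio seen at an infinitesimal radius. For $u_0\neq0$, we have $Q\ge0$ exactly when $\rho\ge\eta$.

**Definition 1 (Trap).** A non-stationary point $w$ is a *trap* if, for every $r>0$, the run started at $w$ satisfies

$$\mathbb P\Big(\sum_t\|w_{t+1}-w_t\|\le r\Big)\to1\qquad\text{as }\Delta_0\to0.$$

Such a run converges to a point with gradient norm at least $\|\mu\|-Lr$.

> **Lemma 1 (Trapping criterion).** Let Assumptions 1 and 2 hold.
>
> (a) If $\pi(w)<1/2$, then $w$ is a trap.
>
> (b) If $\mathbb P(Q>0)>1/2$, then there is a ball around $w$ that the run started at $w$ leaves almost surely, for every $\Delta_0$.

For the sphere, $Q>0$ whenever $\|u_0-\mu\|\le(1-\eta)\|\mu\|/2$. Noise that is small relative to the gradient therefore creates no traps.

## 4 Lower bounds on every problem

Throughout this section $p=1$ and Assumptions 1 and 2 hold. Let $\xi=\nabla f(w,x)-\mu$ be the noise of one sample, with covariance $\Sigma\neq0$. Its *kurtosis* $\kappa$ is the least constant such that

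$$\mathbb E(v^\top\xi)^4\le\kappa\,(v^\top\Sigma v)^2\quad\text{for all }v.$$

It is finite because $\xi$ is bounded. The second moment of a batch gradient and the *effective dimension* of its noise are

$$\Gamma=\mu\mu^\top+\Sigma/b,\qquad D=\operatorname{tr}\big(\Sigma(\Sigma+b\lambda I)^{-1}\big).$$

### 4.1 Full preconditioning

> **Theorem 1 (Noise directions create traps).** Consider the full variant at a non-stationary point $w$, with $b\ge25\kappa$. Then
> $$\pi(w)\le2\sqrt{\kappa/b}+6\psi/\eta$$
> for each of the following choices:
>
> (i) $\psi=\sqrt{(1-\beta+1/D)/\beta}$;
>
> (ii) $\psi=2K^{-1/16}$, for any integer $K\ge1$ with $D\ge2K\beta^{-2K}$.
>
> Consequently, there is a constant $D_0(\beta,\eta)$ such that $w$ is a trap whenever $b\ge25\kappa$ and $D\ge D_0$.

Neither the dimension, the Hessian nor the size of the gradient enters the bound. The condition on $\kappa$ excludes a covariance carried by samples too rare to appear in a batch.

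By (i), the point is a trap if $b\ge100\kappa$, $1-\beta\le\eta^2/1000$ and $D\ge1000/\eta^2$. Part (ii) covers every $\beta$, at the price of a very large $D_0$. Some exponential dependence on $1/\eta$ is unavoidable for fixed $\beta$ (Appendix A.6).

The theorem has two consequences. First, $D\to\operatorname{rank}\Sigma$ as $b\lambda\to0$. Hence a non-stationary point with $\operatorname{rank}\Sigma>D_0$ is a trap for all batch sizes $25\kappa\le b\le c/\lambda$, where $c>0$ depends only on $\Sigma,\beta,\eta$.

Second, suppose that $b\ge25\kappa$ and $w$ is not a trap. Then fewer than $2D_0$ eigenvalues of $\Sigma/b$ exceed $\lambda$. So all but $2D_0+1$ eigenvalues of $\mathbb EA=\Gamma+\lambda I$ lie in $[\lambda,2\lambda]$. *The method can avoid the trap only if its mean ellipsoid is nearly spherical outside a bounded number of directions.*

For long memory we can locate the transition exactly. Let $P$ be the orthogonal projector onto $\mu^\perp$. Let $\nu_1,\dots,\nu_r$ be the nonzero eigenvalues of $P\Sigma P$, with $r\ge1$. For independent standard normal $z_k$, put

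$$W_\tau=\sum_{k=1}^r\frac{\nu_k}{\nu_k+\tau}\,z_k^2.$$

> **Theorem 2 (Exact transition).** Fix the problem, the non-stationary point $w$ and $\eta$. For the full variant, consider any sequence of parameters with $\beta\to1$, $b\to\infty$ and $b\lambda\to\tau\in(0,\infty)$. Then $\rho$ converges in law to $1/(1+W_\tau)$.
>
> If $r\ge1/\eta$, there is a unique $\tau_*>0$ for which $W_{\tau_*}$ has median $1/\eta-1$. Along the sequence, $w$ is eventually a trap if $\tau<\tau_*$, and eventually not a trap if $\tau>\tau_*$.
>
> If $r\le1/\eta-1$, then $w$ is eventually not a trap, whatever the value of $\tau$.

The gradient error tends to zero in this limit. Still, for $\eta=1/4$, four noise directions suffice to impose the critical batch size $\tau_*/\lambda$.

### 4.2 Diagonal preconditioning

The diagonal variant normalizes each coordinate separately, so several coordinates can carry signal. The relevant counts are

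$$S=\sum_k\frac{\mu_k^2}{\Gamma_{kk}+\lambda},\qquad D_{\rm diag}=\sum_k\frac{\Gamma_{kk}}{\Gamma_{kk}+\lambda}.$$

> **Theorem 3 (Diagonal traps).** There is an absolute constant $C$ such that a non-stationary point is a trap for the diagonal variant whenever $b\ge C\kappa/\beta^2$ and $D_{\rm diag}\ge CS/(\beta\eta)^2$.

The count $S$ is at most the number of nonzero partial derivatives. Each coordinate with batch variance at least $\lambda$ adds at least $1/2$ to $D_{\rm diag}$. Traps thus arise on the floor of an axis-aligned valley, where most coordinates have converged but remain noisy.

## 5 The worst-case batch size

We now allow an arbitrary initial radius and any $p\in[0,1]$. Define

$$b_*=\frac{\sigma^2}{\epsilon^2}\Big(1+\frac{\epsilon^2}{\lambda}\Big)^p.$$

For $p=1$ this equals $\sigma^2/\epsilon^2+\sigma^2/\lambda$.

> **Theorem 4 (Lower bound).** Fix $\sigma,\epsilon>0$ and the parameters of Algorithm 1, including $b$ and $\Delta_0$. Put $\delta^2=\sigma^2/b$. Suppose that either
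>
> (i) the variant is diagonal and $b<\frac{\eta}{1-\eta}\,b_*$; or
>
> (ii) the variant is full, $p=1$, and
> $$\frac{\delta^2}{\epsilon^2}+\sum_{j\ge1}\frac{c_j\delta^2}{c_j\delta^2+\lambda}>\frac{1-\eta}{\eta}.\tag{4}$$
>
> Then, in sufficiently high dimension, there is a convex finite sum with Lipschitz Hessian that satisfies Assumption 1 and has the following properties. Every sample gradient is at distance $\sigma$ from the true gradient. With exact Hessians and under Assumption 2, with probability at least $0.99$ we have $\|\nabla\mathcal L(w_t)\|=\epsilon$ for all $t$.

The series in (4) tends to infinity with $\delta^2/\lambda$. So (4) holds whenever $b\le c(\beta,\eta)\,b_*$. For instance, with $\beta=0.9$, $\eta=1/4$, $\sigma=1$ and $\lambda=10^{-8}$, it holds for every $b\le2\cdot10^7$.

Theorem 1 of [10] asserts that an approximate stationary point with gradient tolerance $\epsilon_g$ is found whenever gradient errors are at most $(1-\eta)\epsilon_g/4$, and Hessians and subproblem solutions are sufficiently accurate.

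**Corollary 1.** *Let $p=1$, $\epsilon_g<1$ and $\lambda\le c'\epsilon_g^2$, for a sufficiently small $c'(\beta,\eta)>0$. For either variant and any $\Delta_0$, there is a problem on which the hypotheses of [10, Theorem 1] hold surely, yet with probability at least $0.99$ every iterate has gradient norm $1$.*

*Proof.* Apply Theorem 4 with $b=1$, $\epsilon=1$, $\sigma=(1-\eta)\epsilon_g/4$ and exact subproblem solutions. Here $b_*\ge(1-\eta)^2/(16c')$ is as large as needed. The noise in the construction is orthogonal to the gradient. Hence $\|g_t\|\ge1$ on the failure event, and the reset step of [10] is never used. ∎

The corollary concerns tolerances above the scale $\sqrt\lambda$. Below that scale the spherical batch size has the right order, as the matching upper bound shows.

> **Theorem 5 (Upper bound).** Let Assumptions 1 and 2 hold, let $\operatorname{tr}\Sigma\le\sigma^2$ at every point, and let $\epsilon\le1$. If $b\ge1200\,b_*/(1-\eta)^2$, then either variant reaches $\|\nabla\mathcal L(w_t)\|<\epsilon$ within $O(\epsilon^{-2})$ iterations in expectation. The hidden constant depends only on $G,L,\lambda,p,\beta,\gamma,\eta,\Delta_0$ and $\mathcal L(w_0)-\inf\mathcal L$.

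Taking the square root of the diagonal matrix reduces the cost without removing it. For $p=1/2$ and $\lambda\le\epsilon^2$, the critical batch size is of order $\sigma^2/(\epsilon\sqrt\lambda)$.

## 6 Conclusion

RMSProp ellipsoids retain the first-order iteration complexity of spheres, but in the worst case they need on the order of $\sigma^2/\lambda$ further samples per iteration. For the full matrix, a cost of order $1/\lambda$ appears on every problem whose noise has sufficient rank, within the range of batch sizes covered by Theorem 1.

Our results concern exact function values, as does the theory in [10]. They do not cover the experiments of that paper, which sub-sample function values as well. We leave open the best constant $D_0$ for fixed $\beta$ and the critical batch size of the full variant with $p<1$.

## Appendix A: Proofs

### A.1 Notation and basic estimates

Put $a=\lambda^p$ and $\chi_t=\|g_t\|_{A_t^{-1}}$. The spectrum of $A_t$ lies in $[a,(\lambda+G^2)^p]$, so $\|s_t\|\le\Delta_t/\sqrt a$. The multiple of $-A_t^{-1}g_t$ with $A_t$-length $h$ decreases the model by at least $h\chi_t-Lh^2/(2a)$. Assumption 2 therefore gives

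$$\mathrm{pred}_t\ge\Delta_t\chi_t-\frac{L\Delta_t^2}{2a},\qquad \mathrm{pred}_t\ge\frac{\chi_t}{2}\min\Big\{\Delta_t,\frac{a\chi_t}{L}\Big\}.\tag{5}$$

**Lemma 2 (Counting).** *Let $\bar\Delta\in\Delta_0\gamma^{\mathbb Z}$. Label the iterations good or bad so that every good iteration with $\Delta_t\le\bar\Delta$ is successful. Call an iteration large if it is good, successful and has $\Delta_t\ge\bar\Delta$. Then the counts among the first $n$ iterations satisfy*

$$n\le|\log_\gamma(\Delta_0/\bar\Delta)|+2N_{\rm bad}+2N_{\rm large}.$$

*Proof.* The nonnegative integer $|\log_\gamma(\Delta_t/\bar\Delta)|$ changes by $\pm1$ in each iteration. It can increase only in a bad or a large one. ∎

### A.2 Proof of Lemma 1

Let $\bar g_t$ be the gradient of batch $t$ evaluated at $w$, and add independent copies for $t<0$. Let $Q_t$ be the variable $Q$ in (3) with $u_j=\bar g_{t-j}$. The sequence $(Q_t)$ is stationary and ergodic. Its counterpart along the run is

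$$\tilde Q_t=(\nabla\mathcal L(w_t)-\eta g_t)^\top A_t^{-1}g_t.$$

Fix $\alpha>0$. Suppose that $t\ge t_0$ and that $w_0,\dots,w_t$ lie within $r_0$ of $w$. All gradients then differ from their values at $w$ by at most $Lr_0$. The matrix $V_t$ differs from its stationary version by at most $2GLr_0+\beta^{t_0}G^2$. By uniform continuity, we can choose $r_0$ and $t_0$ so that $|\tilde Q_t-Q_t|\le\alpha/2$.

Suppose also that $|Q_t|\ge\alpha$. Since $|\tilde Q_t|\le2G\chi_t/\sqrt a$, we have

$$\alpha\sqrt a/(4G)\le\chi_t\le G/\sqrt a.\tag{6}$$

Let $\bar s_t=-\Delta_tA_t^{-1}g_t/\chi_t$. By (5), $-g_t^\top s_t\ge\Delta_t\chi_t-L\Delta_t^2/a$. Hence

$$\|s_t-\bar s_t\|_{A_t}^2\le2\Delta_t^2+2\Delta_t\,g_t^\top s_t/\chi_t\le\frac{2L\Delta_t^3}{a\chi_t}.$$

It follows that

$$\mathrm{ared}_t-\eta\,\mathrm{pred}_t=\Delta_t\tilde Q_t/\chi_t+O(\Delta_t^{3/2}),$$

with a deterministic constant. So there is $\bar\Delta>0$ such that, under these conditions and for $\Delta_t\le\bar\Delta$, the iteration fails if $Q_t\le-\alpha$ and succeeds if $Q_t\ge\alpha$.

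*(a)* Choose $\alpha$ with $\mathbb P(Q>-\alpha)<1/2$. Let $X_0=0$. Let $X_{t+1}=X_t+1$ if $t<t_0$ or $Q_t>-\alpha$, and $X_{t+1}=X_t-1$ otherwise. By the ergodic theorem, $X_t/t$ converges almost surely to a negative number. Therefore

$$Z:=\sum_{t\ge0}\gamma^{X_t}<\infty\quad\text{almost surely},\tag{7}$$

and $Z$ does not depend on $\Delta_0$.

Consider the event $\Delta_0Z\le\min\{\bar\Delta,\sqrt a\,r_0,\sqrt a\,r\}$. On it, induction gives $\Delta_t\le\Delta_0\gamma^{X_t}$ for all $t$, and a total path length of at most $\Delta_0Z/\sqrt a$. The probability of this event tends to one as $\Delta_0\to0$.

*(b)* Choose $\alpha$ with $\mathbb P(Q\ge\alpha)>1/2$, and decrease $\bar\Delta$ so that it lies in $\Delta_0\gamma^{\mathbb Z}$. Suppose the run stays within $r_0$ of $w$ forever. Call $t$ good if $t\ge t_0$ and $Q_t\ge\alpha$.

By (5) and (6), each large iteration lowers $\mathcal L$ by at least a fixed amount, so there are finitely many. By Lemma 2, the bad iterations then have lower density at least $1/2$. By the ergodic theorem this has probability zero. ∎

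### A.3 Proof of Theorem 1

We first show that a fresh batch gradient is rarely short in a given norm. We then show that the true gradient is short in the norm built from past batches.

**Lemma 3 (Small-ball estimates).** *Let $b\ge25\kappa$, let $u$ be a batch gradient at $w$, and let $x>0$. If $\|v\|_\Gamma>0$, then*

$$\mathbb P\big(|v^\top u|\le x\|v\|_\Gamma\big)\le2x+\sqrt{\kappa/b},\qquad \mathbb E|v^\top u|\ge\tfrac12\|v\|_\Gamma.\tag{8}$$

*For every positive definite $M$,*

$$\mathbb P\big(\|u\|_M^2\le x^2\operatorname{tr}(\Gamma M)\big)\le6x+2\sqrt{\kappa/b}.\tag{9}$$

*Proof.* Write $X=v^\top u/\|v\|_\Gamma=q+sZ_b$. Here $q^2+s^2=1$, and $Z_b$ is a standardized sum of $b$ independent terms. The case $s=0$ is immediate.

We have $\mathbb E|Z_1|^3\le\sqrt\kappa$. The Berry–Esseen inequality holds with constant $1/2$ [14], so the distribution function of $Z_b$ is within $\frac12\sqrt{\kappa/b}$ of the standard normal one.

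The $\mathcal N(q,s^2)$ density is at most $1$ on $[-\frac12,\frac12]$. This is clear for $s\ge\frac12$. Otherwise $|q|>0.86$, and a normal density at distance $y$ from its mean is at most $1/(y\sqrt{2\pi e})$. This proves the first bound for $x\le\frac12$, and it is trivial for larger $x$.

Next, $|\mathbb EZ_b^3|\le\sqrt{\kappa/b}$ and $\mathbb EZ_b^4\le3+\kappa/b$. So $\mathbb EX^4\le3+\frac45+\frac1{25}<4$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^4)^{-1/2}\ge\frac12$.

For (9), write $M=\sum_iv_iv_i^\top$ and give index $i$ the weight $\|v_i\|_\Gamma^2$. The weights sum to $\operatorname{tr}(\Gamma M)$. On the event in (9), the indices with $(v_i^\top u)^2\le2x^2\|v_i\|_\Gamma^2$ carry at least half of this weight. By Markov's inequality and (8), the probability is at most $2(2\sqrt2x+\sqrt{\kappa/b})$. ∎

Define

$$C_j=\lambda I+\sum_{i>j}c_iu_iu_i^\top,\qquad M=C_0^{-1},\qquad m=\|\mu\|_M^2,\qquad T=\operatorname{tr}(\Gamma M).$$

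The matrix $C_j$ is independent of $u_j$, and $A=C_0+c_0u_0u_0^\top$. By the Sherman–Morrison formula, $A^{-1}u_0$ is a positive multiple of $Mu_0$. So $Q\ge0$ implies $\eta\|u_0\|_M^2\le\mu^\top Mu_0$, and hence $\eta^2\|u_0\|_M^2\le m$. Applying (9) conditionally on $C_0$ gives

$$\pi(w)\le2\sqrt{\kappa/b}+\frac6\eta\,\mathbb E\sqrt{m/T}.\tag{10}$$

It remains to prove $\mathbb E\sqrt{m/T}\le\psi$.

**Step 1: the trace is large.** Let $\bar C=\Gamma+\lambda I$ and $D'=\operatorname{tr}(\Gamma\bar C^{-1})$. Then $D'\ge D$, because $\Gamma\succeq\Sigma/b$. Apply Cauchy–Schwarz to the matrices $C_0^{-1/2}\Gamma^{1/2}$ and $C_0^{1/2}\bar C^{-1}\Gamma^{1/2}$ to get

$$D'^2\le T\operatorname{tr}(\Gamma\bar C^{-1}C_0\bar C^{-1}).$$

Since $\mathbb EC_0\preceq\bar C$, the last trace has expectation at most $D'$. Thus

$$\mathbb E[1/T]\le1/D.\tag{11}$$

**Step 2: bound (i).** Let $m^+=\mu^\top A^{-1}\mu$. The matrix $C_0/\beta$ dominates a matrix with the same law as $A$. All logarithms below are bounded, so

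$$\mathbb E\log(m/m^+)\le\log(1/\beta)\le(1-\beta)/\beta.$$

On the other hand,

$$\log\frac m{m^+}\ge1-\frac{m^+}m=\frac{(\mu^\top Mu_0)^2}{m\,(1/c_0+u_0^\top Mu_0)}.$$

Condition on $M$, and use $\mathbb E[X^2/Y]\ge(\mathbb E|X|)^2/\mathbb EY$ together with $\mathbb Eu_0=\mu$. This yields

$$\mathbb E\frac{m}{1/c_0+T}\le\frac{1-\beta}\beta.$$

By Cauchy–Schwarz and (11),

$$\big(\mathbb E\sqrt{m/T}\big)^2\le\frac{1-\beta}{\beta}\,\mathbb E\Big[1+\frac1{c_0T}\Big]\le\frac{1-\beta+1/D}{\beta}.$$

**Step 3: a moving barrier.** For bound (ii), set

$$J=\Big\lceil\frac1{K(1-\beta)}\Big\rceil,\qquad N=K(J+1)-1.$$

For $\theta>0$ and $0\le j\le N$, define

$$R_j(\theta)=(C_j+\theta\Gamma)^{-1},\qquad h_j(\theta)=\frac\theta{c_N}+\theta\operatorname{tr}(\Gamma R_j(\theta)),\qquad y_j(\theta)=\theta\,\mu^\top R_j(\theta)\mu.$$

We use three facts.

- The function $h_j$ is concave and increases strictly from $0$ to $\infty$. Indeed, its second term is $\sum_i\theta\omega_i/(1+\theta\omega_i)$, where the $\omega_i$ are the eigenvalues of $C_j^{-1/2}\Gamma C_j^{-1/2}$.
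- We have $0\le h_j-h_{j-1}\le1$. With $R=R_j(\theta)$, the difference equals $\theta\,u_j^\top R\Gamma Ru_j/(1/c_j+u_j^\top Ru_j)$, and $\theta\Gamma\preceq R^{-1}$.
- The function $y_j(\theta)=\mu^\top(C_j/\theta+\Gamma)^{-1}\mu$ is increasing. It is at most $1$ because $\Gamma\succeq\mu\mu^\top$.

For $j\ge1$, let $\theta_j$ solve $h_j(\theta_j)=2j$, and put $Y_j=y_j(\theta_j)$. Both are functions of $C_j$.

Fix $J<j\le N$ and let $\theta'=\theta_j/(1+\frac1{8j})$. The first two facts give

$$h_{j-1}(\theta')\ge\frac{2j}{1+1/(8j)}-1\ge2j-2.$$

Hence $\theta_{j-1}\le\theta'$, and $Y_{j-1}\le y_{j-1}(\theta')$ by the third fact.

Now let $R=R_j(\theta')$ and $v=R\mu$. Since $c_j\ge c_N$, we have $1/c_j+\operatorname{tr}(\Gamma R)\le h_j(\theta')/\theta'\le2j/\theta'$. By Sherman–Morrison, Cauchy–Schwarz and the second bound in (8),

$$\begin{aligned}
\mathbb E\big[\mu^\top R_{j-1}(\theta')\mu\mid C_j\big]
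&=\mu^\top R\mu-\mathbb E\Big[\frac{(v^\top u_j)^2}{1/c_j+u_j^\top Ru_j}\;\Big|\;C_j\Big]\\
&\le\mu^\top R\mu-\frac{\theta'}{8j}\|v\|_\Gamma^2\\
&=\mu^\top R\mu-(\theta_j-\theta')\|v\|_\Gamma^2\\
&\le\mu^\top R_j(\theta_j)\mu.
\end{aligned}$$

The last inequality holds because $\theta\mapsto\mu^\top R_j(\theta)\mu$ is convex, with derivative $-\|v\|_\Gamma^2$ at $\theta'$.

Multiplying by $\theta'$ gives $\mathbb E[Y_{j-1}\mid C_j]\le Y_j/(1+\frac1{8j})$. Since $Y_N\le1$ and $1+\frac1{8j}\ge(1+\frac1j)^{1/8}$,

$$\mathbb EY_J\le\Big(\frac{J+1}{N+1}\Big)^{1/8}=K^{-1/8}.\tag{12}$$

**Step 4: removing the barrier.** We have $\Gamma\preceq TC_0$ and $C_J\preceq C_0$. So $C_J+\theta_J\Gamma\preceq(1+\theta_JT)C_0$, which gives $m\le(T+1/\theta_J)Y_J$. Moreover,

$$2J=h_J(\theta_J)\le J+h_0(\theta_J)\le J+\theta_J(1/c_N+T).$$

Thus $1/\theta_J\le T+1/(Jc_N)$, and

$$\frac mT\le Y_J\Big(2+\frac1{Jc_NT}\Big).$$

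Our choices give $N\le\beta/(1-\beta)+2K$ and $Jc_N\ge\beta^N/K\ge\beta^{2K}/(eK)$. By Cauchy–Schwarz, (11) and (12),

$$\big(\mathbb E\sqrt{m/T}\big)^2\le K^{-1/8}\Big(2+\frac{eK\beta^{-2K}}D\Big)\le4K^{-1/8}.$$

This proves (ii).

Finally, take an integer $K>(120/\eta)^{16}$ and $D_0=2K\beta^{-2K}$. For $D\ge D_0$, inequality (10) gives $\pi(w)<\frac25+\frac1{10}$, and Lemma 1(a) applies. ∎

### A.4 Proof of Theorem 2

Let $e=\mu/\|\mu\|$ and $U=ee^\top/\|\mu\|+\sqrt b\,P$. The quantities in (3) are unchanged when $(\mu,u_j,A)$ is replaced by $(U\mu,Uu_j,UAU)$.

We have $U\mu=e$. By the central limit theorem, $Uu_0$ converges in law to $e+\zeta$, where $\zeta\sim\mathcal N(0,P\Sigma P)$. Its second moment matrix converges to $ee^\top+P\Sigma P$, and its fourth moments stay bounded. Also $\lambda U^2\to\tau P$, $\sum_jc_j=1$ and $\sum_jc_j^2\to0$. Chebyshev's inequality therefore gives

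$$UAU\to ee^\top+P\Sigma P+\tau P\quad\text{in probability}.$$

The limit is invertible. By Slutsky's theorem, the numerator and denominator of $\rho$ converge jointly in law to $1$ and $1+W_\tau$. Since $W_\tau$ has no atoms, both $\mathbb P(Q\ge0)$ and $\mathbb P(Q>0)$ converge to

$$F(\tau)=\mathbb P(W_\tau\le1/\eta-1).$$

The function $F$ is continuous and increases strictly from $F(0)=\mathbb P(\chi_r^2\le1/\eta-1)$ to $1$. The median of $\chi_r^2$ lies strictly between $r-1$ and $r$ [6]. So $F(0)<1/2$ if $r\ge1/\eta$, and $F(0)>1/2$ if $r\le1/\eta-1$. Lemma 1 gives the remaining claims. ∎

### A.5 Proof of Theorem 3

By Cauchy–Schwarz, $Q\ge0$ implies $\eta^2\|u_0\|_{A^{-1}}^2\le\|\mu\|_{A^{-1}}^2$. We bound the two sides separately. Coordinates with $\Gamma_{kk}=0$ contribute to neither. Take $C$ large enough that $\sqrt{\kappa/b}\le0.03\beta$.

**The true gradient.** Fix $k$. The events $u_{j,k}^2>\beta^2\Gamma_{kk}/64$ are independent over $j$. By (8), each fails with the same probability $q\le\beta/2$. Let $j_1<j_2<\dots$ be the ages at which they occur. Then $j_i+1$ is a sum of $i$ independent geometric variables, so

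$$\mathbb E\beta^{-j_i}=\beta\phi^i,\qquad\phi=\frac{1-q}{\beta-q}.$$

The reverse Minkowski inequality states that $1/\mathbb E[1/\sum_iX_i]\ge\sum_i1/\mathbb E[1/X_i]$ for positive random variables. It gives

$$\frac1{\mathbb E[1/A_{kk}]}\ge\lambda+\frac{\beta^2\Gamma_{kk}}{64}\sum_{i\ge1}\frac{1-\beta}{\beta\phi^i}=\lambda+\frac{\beta^2\Gamma_{kk}}{64}\cdot\frac{\beta-q}\beta\ge\frac{\beta^2(\lambda+\Gamma_{kk})}{128}.$$

Hence $\mathbb E\|\mu\|_{A^{-1}}^2\le128S/\beta^2$.

**The batch gradient.** By (8), $u_{0,k}^2\le10^{-4}\Gamma_{kk}$ with probability at most $0.05$. By Markov's inequality, $A_{kk}\ge20(\Gamma_{kk}+\lambda)$ with probability at most $0.05$. So, with probability at least $0.9$,

$$\frac{u_{0,k}^2}{A_{kk}}\ge\frac1{2\cdot10^5}\cdot\frac{\Gamma_{kk}}{\Gamma_{kk}+\lambda}.$$

Give coordinate $k$ the weight $\Gamma_{kk}/(\Gamma_{kk}+\lambda)$. The coordinates that violate this bound carry half of the weight or more with probability at most $0.2$. Otherwise $\|u_0\|_{A^{-1}}^2\ge D_{\rm diag}/(4\cdot10^5)$. Altogether,

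$$\pi(w)\le0.2+\frac{512\cdot10^5\,S}{\beta^2\eta^2D_{\rm diag}}.$$

This is below $1/2$ for large $C$, and Lemma 1(a) applies. ∎

### A.6 Proof of Theorem 4

**Construction.** Write $w=(y,z)\in\mathbb R\times\mathbb R^n$ and start at the origin. For $x$ uniform on $\{-1,1\}^n$, let

$$f(w,x)=\epsilon\,\varphi(y-\Lambda)+\frac\sigma{\sqrt n}\,x^\top z.$$

Here $\varphi$ is a fixed smooth convex function with slope $-1$ on $(-\infty,0]$ and slope $0$ on $[1,\infty)$. We choose $n$ first and $\Lambda>0$ afterwards.

The objective $\mathcal L(w)=\epsilon\varphi(y-\Lambda)$ has the stated properties, with $G^2=\epsilon^2+\sigma^2$. In the region $y\le\Lambda$ the batch gradients are $u_j=\mu+\xi_j$, where $\|\mu\|=\epsilon$ and $\xi_j\perp\mu$. As $n\to\infty$, the law of large numbers gives $\|\xi_j\|^2\to\delta^2$ and $\xi_i^\top\xi_j\to0$ for $i\ne j$, in probability.

**The ratio for the diagonal variant.** The entry of $A$ belonging to $y$ is $(\epsilon^2+\lambda)^p$. All other diagonal entries lie in $[\lambda^p,(\lambda+\sigma^2/n)^p]$. So, in probability,

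$$\frac1\rho\to1+\frac{\delta^2(\epsilon^2+\lambda)^p}{\epsilon^2\lambda^p}=1+\frac{b_*}b.$$

**The ratio for the full variant.** First discard the terms with $j>N$, and suppose the $\xi_j$ are exactly orthogonal with norm $\delta$. By Sherman–Morrison, $A^{-1}u_0$ is a positive multiple of the solution $v$ of

$$\lambda v+\sum_{j=1}^Nc_j(u_j^\top v)u_j=u_0.$$

Take inner products with $\xi_0$, with $\xi_j$ for $j\ge1$, and with $\mu$. In turn, these give

$$\xi_0^\top v=\frac{\delta^2}\lambda,\qquad u_j^\top v=\frac{\lambda\,\mu^\top v}{\lambda+c_j\delta^2},\qquad \lambda\,\mu^\top v\,\Big(\frac1{\epsilon^2}+\sum_{j=1}^N\frac{c_j}{\lambda+c_j\delta^2}\Big)=1.$$

Therefore

$$\frac1\rho=1+\frac{\xi_0^\top v}{\mu^\top v}=1+\frac{\delta^2}{\epsilon^2}+\sum_{j=1}^N\frac{c_j\delta^2}{c_j\delta^2+\lambda}.\tag{13}$$

By the Woodbury formula, the truncated ratio is a continuous function of the Gram matrix of $\mu,u_0,\dots,u_N$. Truncation changes $A^{-1}$ by at most $\beta^NG^2/\lambda^2$, and the denominator of $\rho$ is at least $\epsilon^2/(\lambda+G^2)$. Both bounds are uniform in $n$. So $\rho$ converges in probability to the value given by (13) with $N=\infty$.

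**Arbitrary radius.** Under (i) or (ii), the limit of $\rho$ is below $\eta$. Fix $n$ with $\pi(0)<1/2$, and fix $\alpha>0$ with $\mathbb P(Q>-\alpha)<1/2$.

While the iterates and trial points stay in the region $y\le\Lambda$, the objective is linear and $B_t=0$. Assumption 2 then forces $s_t=\bar s_t$. So iteration $t$ succeeds exactly when $\tilde Q_t\ge0$, whatever the radius. Also $g_t=\bar g_t$, so $|\tilde Q_t-Q_t|\le\alpha/2$ for $t\ge t_0$, where $t_0$ does not depend on $\Lambda$.

Define $Z$ as in (7). Its law does not depend on $\Lambda$, so we can choose $\Lambda$ with $\mathbb P(\Delta_0Z/\sqrt a\le\Lambda)\ge0.99$. On this event, induction shows that $\Delta_t\le\Delta_0\gamma^{X_t}$ and that all iterates and trial points lie within distance $\Lambda$ of the origin. Their gradients have norm $\epsilon$. ∎

**Remark.** Put $x=\delta^2/\lambda$. Comparison with an integral places the series in (4) between

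$$\frac{\log(1+\beta(1-\beta)x)}{\log(1/\beta)}\quad\text{and}\quad\frac{\log(1+(1-\beta)x)}{\log(1/\beta)}.$$

The lower bound gives the numerical example in Section 5. The construction has $\kappa\le3$ and $D\to x$ as $n\to\infty$. For $\delta/\epsilon\to0$, the upper bound and Lemma 1(b) show that any valid constant in Theorem 1 satisfies $D_0\ge(\beta^{1-1/\eta}-1)/(1-\beta)$.

### A.7 Proof of Theorem 5

Let $T_\epsilon$ be the first $t$ with $\|\nabla\mathcal L(w_t)\|<\epsilon$. Put $\xi_t=g_t-\nabla\mathcal L(w_t)$ and

$$\bar\chi=\frac{\epsilon}{3(\epsilon^2+\lambda)^{p/2}},\qquad \bar\delta=\frac{1-\eta}4\sqrt a\,\bar\chi.$$

Then $\bar\delta\le\epsilon/12$ and $\bar\delta^2=(1-\eta)^2\sigma^2/(144\,b_*)$. Call $t<T_\epsilon$ good if

$$\|\xi_t\|^2+\sum_{j=0}^tc_j\|\xi_{t-j}\|^2\le\bar\delta^2.$$

Fix $N\ge1$ with $\beta^NG^2\le\lambda$. Let $\bar\Delta$ be the largest element of $\Delta_0\gamma^{\mathbb Z}$ not exceeding

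$$\min\Big\{\frac{\sqrt{a\lambda}}{LN\gamma^N},\ \frac{(1-\eta)a\bar\chi}{4L}\Big\}.$$

For $\epsilon\le1$ we have $\bar\Delta=\Theta(\epsilon)$.

**Good iterations with a small radius succeed.** Let $t$ be good with $\Delta_t\le\bar\Delta$, and let $q=\|\nabla\mathcal L(w_t)\|\ge\epsilon$. Since $\Delta_{t-j}\le\gamma^j\Delta_t$, the iterates $w_{t-j}$ with $j\le\min\{N,t\}$ lie within $\sqrt\lambda/L$ of $w_t$. For these $j$,

$$\|g_{t-j}\|^2\le3\big(q^2+\lambda+\|\xi_{t-j}\|^2\big).$$

Older gradients contribute at most $\lambda$ to $\operatorname{tr}V_t$. Hence $\operatorname{tr}V_t+\lambda\le6(q^2+\lambda)$, and $\|A_t\|\le6(q^2+\lambda)^p$ for both variants. The function $q\mapsto q/(q^2+\lambda)^{p/2}$ is increasing, so

$$\chi_t\ge\frac{11q}{12\sqrt6\,(q^2+\lambda)^{p/2}}\ge\bar\chi.$$

By (5), $\mathrm{pred}_t\ge\bar\chi\Delta_t/2$. On the other hand,

$$|\mathrm{ared}_t-\mathrm{pred}_t|\le\frac{\bar\delta\Delta_t}{\sqrt a}+\frac{L\Delta_t^2}a\le\frac{1-\eta}2\,\bar\chi\Delta_t.$$

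So the iteration is successful, and Lemma 2 applies.

**Counting.** Every good iteration has $\chi_t\ge\epsilon/(2(\lambda+G^2)^{p/2})$. By (5), each large iteration lowers $\mathcal L$ by $\Omega(\epsilon^2)$. Since $\mathcal L(w_t)$ never increases, $N_{\rm large}=O(\epsilon^{-2})$.

Let $T'=\min\{T_\epsilon,n\}$ for an integer $n$. Since $\sum_jc_j=1$, the number of bad iterations before $T'$ is at most $2\bar\delta^{-2}\sum_{t<T'}\|\xi_t\|^2$. The event $t<T'$ is determined before batch $t$ is drawn. So this sum has expectation at most $(\sigma^2/b)\,\mathbb ET'$. Lemma 2 gives

$$\mathbb ET'\le O(\epsilon^{-2})+\frac{4\sigma^2}{b\bar\delta^2}\,\mathbb ET'\le O(\epsilon^{-2})+\tfrac12\,\mathbb ET'.$$

Letting $n\to\infty$ yields $\mathbb ET_\epsilon=O(\epsilon^{-2})$. ∎
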